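# Sharp thresholds for bias correction of cross-validation criteria by nonnegative reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The corrected cross-validation (CCV) criterion estimates the predictive Kullback–Leibler risk with bias $O(n^{-2})$ by leaving a small likelihood weight on the validated observation. We determine what is required to improve this order by reweighting alone. The criteria considered are convex combinations of losses of weighted maximum likelihood fits, with nonnegative, data-independent weights. If every fit has effective sample size at least $\gamma n$, the best bias order is exactly $n^{-d}$ for $\gamma_d<\gamma<\gamma_{d-1}$. Here $\gamma_d=1-x_d^2$, and $x_d$ is the largest zero of the Jacobi polynomial $P_d^{(-3/4,-3/4)}$. The first thresholds are $1$, $1/3$ and $1/7$. Suppose instead that effective sample sizes merely exceed a large constant and that the validated observation has at most $\Omega$ times the average weight. Then the best order is $n^{-2}$ for $0<\Omega<6$ and $n^{-4}$ for $6<\Omega<10+6\sqrt2$. The upper bounds hold for smooth regular models with a compact parameter space and finite moments of all orders. The lower bounds concern the worst case over a fixed finite set of true distributions. They need a nondegeneracy condition, which we verify for the multivariate normal model.

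*AMS subject classification:* primary 62F12; secondary 62H12, 33C45

*Keywords:* Bias correction; Cross-validation; Effective sample size; Jacobi polynomial; Lower bound; Model misspecification; Weighted log-likelihood function

## 1. Introduction

Suppose that $p$-dimensional observations are generated by the true model

$$M^*:\quad y_1,\dots,y_n\sim i.i.d.\ \varphi(y),$$

and that we fit a candidate model

$$M:\quad y_1,\dots,y_n\sim i.i.d.\ f(y|\theta),\qquad \theta\in\Theta\subset\mathbb R^q,$$

which need not contain $\varphi$. The AIC [1] estimates the predictive Kullback–Leibler risk of the fitted model, but its bias is generally of constant order under misspecification. Takeuchi's TIC [11] and Stone's cross-validation (CV) criterion [7,8] reduce the bias to $O(n^{-1})$. Corrections of cross-validation were given by Burman [2] and Fujikoshi et al. [4], and multifold criteria for this risk were studied by Vidoni [12].

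Yanagihara, Tonda and Matsumoto [16] found that one more order can be gained without a correction term. Their CCV criterion gives the validated observation a weight of about $1/(2n)$ instead of zero, and has bias $O(n^{-2})$. Yanagihara et al. [17] extended this device to general discrepancies. Yanagihara and Fujisawa [15] reached arbitrarily high order by combining leave-one-out through leave-$k$-out criteria. However, their method is an extrapolation, with coefficients of both signs. These results do not tell us when reweighting alone can do better than CCV.

Our purpose is to answer this question with exact constants. We allow nonnegative data-independent weights on all observations, any convex combination of the resulting losses, and any nonrandom penalty. For regular nondegenerate models, including the multivariate normal model on a compact parameter set, a worst-case bias of order $o(n^{-2})$ requires two things asymptotically:

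- Some fit must have an effective sample size of at most one third of $n$.
- Unless fits with bounded effective sample size are used, some loss must be evaluated at an observation with at least six times the average weight.

Both constants are sharp. We also find the critical effective sample size for every higher order. The results resemble the order barrier for splitting methods with positive coefficients [6,9], although our proofs do not use that theory.

Section 2 defines the risk and the class of criteria. Section 3 expands the bias uniformly in the weights and proves the two threshold theorems. Section 4 gives an explicit criterion with bias $O(n^{-3})$.

## 2. Risk and reweighting criteria

Put $\ell(y,\theta)=-2\log f(y|\theta)$. For $w\in[0,\infty)^n$ with $\sum_k w_k=n$, let $\hat\theta_w$ be a measurable minimizer of $\sum_k w_k\ell(y_k,\theta)$. Equal weights give the maximum likelihood estimator $\hat\theta$. The risk is

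$$R_{\rm KL}=nE\,\ell(y_{n+1},\hat\theta),$$

where $y_{n+1}$ is a further independent observation from $\varphi$.

**Definition.** A *reweighting criterion* is a statistic

$$\mathrm C=\beta+n\int \ell(y_i,\hat\theta_w)\,\pi(dw,di),\tag{1}$$

where the number $\beta$ and the probability measure $\pi$ on pairs $(w,i)$ do not depend on the data. They may depend on $n$ and on the model. The bias of $\mathrm C$ is $B_{\rm C}(\varphi)=R_{\rm KL}-E[\mathrm C]$.

The class contains AIC, CV, multifold and leave-$k$-out CV, and their mixtures with the training loss. It also contains $\mathrm{CV}(c)$, in which each $y_i$ is evaluated at the fit giving it weight $1-c$ relative to the other observations. The CCV criterion is $\mathrm{CV}(c_n)$ with $c_n=1-1/(2n)+O(n^{-2})$. The class does not contain TIC or combinations with negative coefficients.

To a pair $(w,i)$ we attach

$$\omega=w_i,\qquad m_j=\frac1n\sum_{k=1}^n w_k^j\quad(j\ge2),\qquad n_{\rm eff}=\frac n{m_2}.$$

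Thus $\omega$ is the weight of the validated observation relative to the average, and $n_{\rm eff}$ is Kish's effective sample size [5]. A criterion satisfies a restriction on these quantities if the restriction holds $\pi$-almost surely. With $z=m_2-1$, we have $z\ge(1-\omega)^2/n$, and hence

$$z+\omega\ge 1/n\qquad(n\ge2).\tag{2}$$

We use a smooth version of the setting of White [13]. The set $\Theta$ is compact, and a true distribution $\varphi$ is called *regular* if the following conditions hold.

1. The loss is continuous in $\theta$, and $\sup_\theta|\ell(y,\theta)|$ has finite moments of all orders.
2. The function $E\ell(y,\theta)$ has a unique minimizer $\theta_0$, which is an interior point with positive definite Hessian.
3. The loss is infinitely differentiable on a fixed closed ball about $\theta_0$. For each derivative, the supremum of its absolute value over this ball has finite moments of all orders.

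## 3. Limits of bias correction by reweighting

### 3.1. Asymptotic expansion of the bias

Throughout, $\lambda=(\lambda_1,\dots,\lambda_r)$ is a nonempty integer partition whose parts are at least 2. Write

$$|\lambda|=\sum_a\lambda_a,\qquad \deg\lambda=\sum_a(\lambda_a-1),\qquad m_\lambda=\prod_a m_{\lambda_a},\qquad \sigma_\lambda(u)=\prod_a\sum_k u_k^{\lambda_a}.$$

Expansions of the following kind are standard for equal weights (see, e.g., [14]). We need uniformity in the weights.

**Lemma 1.** *Let $\varphi$ be regular and $N\ge2$. There are constants $a_0(\varphi)$ and $a_\lambda(\varphi)$ such that, with $u=w/n$ and $|u|$ its Euclidean norm,*

$$E\ell(y_i,\hat\theta_w)=a_0+\sum_{|\lambda|\le N}a_\lambda\Big\{(1-|\lambda|)\sigma_\lambda(u)+\frac{\partial\sigma_\lambda(u)}{\partial u_i}\Big\}+O(|u|^N)\tag{3}$$

*uniformly in $n$, $w$ and $i$.*

**Proof.** Write $O_*(|u|^k)$ for a variable whose $L^r$ norm is $O(|u|^k)$ for every finite $r$. Call an event negligible if its probability is $O(|u|^r)$ for every $r$. By the Marcinkiewicz–Zygmund and Minkowski inequalities, a $u$-weighted mean of centered i.i.d. variables with all moments is $O_*(|u|)$. It therefore exceeds a fixed level only on a negligible event.

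By compactness and dominated convergence, the losses are covered by finitely many brackets of arbitrarily small $L^1$ width whose endpoints have all moments. The same is true of their second derivatives near $\theta_0$. Hence, outside a negligible event, $\hat\theta_w$ lies inside a fixed small ball about $\theta_0$ on which $\sum_k u_k\ell(y_k,\cdot)$ is uniformly strongly convex.

Let $Z_k$ be the Taylor polynomial of degree $N$ of $\ell(y_k,\cdot)$ at $\theta_0$, regarded as a finite-dimensional random vector. Put $\zeta_0=EZ_k$ and $\bar Z=\sum_k u_kZ_k$. By the implicit function theorem, each polynomial $\zeta$ near $\zeta_0$ has a critical point $t(\zeta)$ that depends smoothly on $\zeta$, with $t(\zeta_0)=\theta_0$. The function $G(\zeta)=\zeta(t(\zeta))$ has derivative $G'(\zeta)[v]=v(t(\zeta))$.

Outside a negligible event, $t(\bar Z)-\theta_0=O_*(|u|)$. Taylor's theorem then shows that the gradient of $\sum_k u_k\ell(y_k,\cdot)$ at $t(\bar Z)$ is $O_*(|u|^N)$. Strong convexity gives $\hat\theta_w-t(\bar Z)=O_*(|u|^N)$. Therefore $\ell(y_i,\hat\theta_w)=Z_i(t(\bar Z))+O_*(|u|^N)$, that is,

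$$\ell(y_i,\hat\theta_w)=G(\bar Z)+G'(\bar Z)[Z_i-\bar Z]+O_*(|u|^N).\tag{4}$$

Let $X_i=Z_i-\zeta_0$ and $\bar X=\bar Z-\zeta_0$, and let $G_k$ be the $k$th derivative of $G$ at $\zeta_0$. Expanding (4) yields

$$\ell(y_i,\hat\theta_w)=\sum_{k=0}^N\frac{(1-k)G_k[\bar X^{\otimes k}]+kG_k[\bar X^{\otimes(k-1)}\otimes X_i]}{k!}+O_*(|u|^N).\tag{5}$$

By Hölder's inequality, (5) remains valid when the negligible event is included.

Let $\kappa_j$ be the $j$th cumulant tensor of $Z_1$. The moment–cumulant formula gives

$$\frac{EG_k[\bar X^{\otimes k}]}{k!}=\sum_{|\lambda|=k}a_\lambda\sigma_\lambda(u),\qquad a_\lambda=\frac{N_\lambda}{|\lambda|!}\,G_{|\lambda|}[\kappa_{\lambda_1}\otimes\cdots\otimes\kappa_{\lambda_r}],\tag{6}$$

for $k\ge1$, where $N_\lambda$ counts the set partitions with block sizes $\lambda$. This is a polynomial identity in $u\in\mathbb R^n$. Differentiating it in $u_i$ gives the expectation of the second term in (5), and (3) follows. □

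For a polynomial $F$ in $m_2,m_3,\dots$, define

$$\mathcal HF(\omega;m)=F+\sum_{j\ge2}j(\omega^{j-1}-m_j)\frac{\partial F}{\partial m_j},\qquad D_\lambda=\mathcal Hm_\lambda-(1-|\lambda|).$$

Each $D_\lambda$ vanishes at $\omega=0$, $m_2=m_3=\dots=1$. Those with $\deg\lambda\le3$ are

$$\begin{aligned}
D_2&=2\omega-(m_2-1), & D_4&=4\omega^3-3(m_4-1),\\
D_3&=3\omega^2-2(m_3-1), & D_{32}&=3\omega^2m_2+2\omega m_3-4(m_2m_3-1),\\
D_{22}&=4\omega m_2-3(m_2^2-1),\quad & D_{222}&=6\omega m_2^2-5(m_2^3-1).
\end{aligned}\tag{7}$$

The expression in braces in (3) equals $n^{-\deg\lambda}\mathcal Hm_\lambda$. Lemma 1 also applies to $R_{\rm KL}/n$, with $n+1$ observations, $u=(1/n,\dots,1/n,0)$ and $i=n+1$. In that case the expression equals $n^{-\deg\lambda}(1-|\lambda|)$. Subtracting, we obtain, uniformly over all criteria (1),

$$-\frac{B_{\rm C}(\varphi)}n=\frac\beta n+\sum_{|\lambda|\le N}a_\lambda(\varphi)\,n^{-\deg\lambda}E_\pi D_\lambda+O\big(E_\pi[(m_2/n)^{N/2}]\big).\tag{8}$$

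For CCV, $D_2=O(n^{-2})$ and every other $D_\lambda$ is $O(n^{-1})$. Thus (8) recovers the order $O(n^{-2})$ of [16].

A lower bound requires that the terms in (8) cannot cancel for all true distributions at once. We call the model *nondegenerate* if, for each $N$, there is a finite set $\Phi$ of regular distributions admitting expansions (3) whose coefficient vectors

$$\big(1,(a_\lambda(\varphi))_{|\lambda|\le N}\big),\qquad \varphi\in\Phi,$$

span the whole space.

**Lemma 2.** *The normal model $N_p(\mu,\Sigma)$, on any compact parameter set having $(0,I_p)$ as an interior point, is nondegenerate.*

**Proof.** Outside a negligible event, (4) holds without remainder for

$$Z=(y,yy'),\qquad G(\zeta_1,\zeta_2)=p\log2\pi+p+\log\det(\zeta_2-\zeta_1\zeta_1').$$

We may therefore compute (6) with these $Z$ and $G$.

Take independent coordinates of $y$, all but the first being standard normal. Let the first coordinate have mean 0, variance 1 and higher moments $\mu_3,\dots,\mu_{2N}$. These moments range over an open set when the uniform density on $[-\sqrt3,\sqrt3]$ is perturbed by Legendre polynomials of degrees $3,\dots,2N$. All the resulting distributions are regular.

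Let $e$ be the coordinate direction in $Z$ corresponding to the square of the first coordinate of $y$. Then $\kappa_j=\mu_{2j}e^{\otimes j}$ plus a polynomial in $\mu_3,\dots,\mu_{2j-1}$. Moreover, $G(\zeta_0+te)=\text{const}+\log(1+t)$, so $G_k[e^{\otimes k}]\ne0$ for $k\ge1$.

In the lexicographic order with $\mu_{2N}>\dots>\mu_3$, the leading monomial of $a_\lambda$ is consequently $\prod_a\mu_{2\lambda_a}$. These monomials are distinct and nonconstant. Hence $1$ and the $a_\lambda$ are linearly independent on the open set, and finitely many of its points provide $\Phi$. □

### 3.2. Reduction to polynomial inequalities

If $F$ depends only on $m=m_2$, then

$$\mathcal HF=S_F(m)+2\omega F'(m),\qquad S_F(m)=F(m)-2mF'(m).\tag{9}$$

The next lemma turns a positivity property of (9) into a lower bound.

**Lemma 3.** *Let the model be nondegenerate, let $\eta>0$, and let $F(m)$ have degree at most $d$ and satisfy $S_F(1)=0$. There are a finite set $\Phi$ of regular distributions and constants $c,n_0>0$ with the following property. For all large $n$, every reweighting criterion satisfying*

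$$n_{\rm eff}\ge n_0,\qquad \mathcal HF\ge\eta(z+\omega+z^d)\tag{10}$$

*has $\max_{\varphi\in\Phi}|B_{\rm C}(\varphi)|\ge cn^{-d}$.*

**Proof.** Take $N=2d+4$ and the corresponding set $\Phi$. Let $\bar B$ be the maximal absolute bias on $\Phi$. Inverting the linear system (8) gives

$$n^{-\deg\lambda}|E_\pi D_\lambda|\le L\big\{\bar B/n+E_\pi[(m_2/n)^{d+2}]\big\}\qquad(|\lambda|\le N).$$

Here and below, $L$ denotes constants independent of $n$, $n_0$ and the criterion. Since $z/n\le1/n_0$,

$$(m_2/n)^{d+2}\le L(n^{-d-2}+n^{-d}n_0^{-2}z^d).$$

Because $S_F(1)=0$, the function $\mathcal HF$ is a fixed linear combination of $D_2,D_{22},\dots$, with at most $d$ parts. From (2) and (10),

$$\eta(n^{-1}+E_\pi z^d)\le E_\pi\mathcal HF\le L\big(n^{d-1}\bar B+n^{-2}+n_0^{-2}E_\pi z^d\big).$$

Choose $n_0$ so that $Ln_0^{-2}\le\eta$, and then take $n$ large. □

Conversely, the absence of such inequalities yields a criterion with small bias. A *profile* is a pair $(\omega,W)$, where $\omega\ge0$ and $W$ is a nonnegative, finitely valued random variable with $EW=1$. We evaluate $D_\lambda$ at a profile by setting $m_j=EW^j$. For a given $d$, write $\mathbf D=(D_\lambda)_{\deg\lambda\le d}$.

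**Lemma 4.** *Let $\mathcal S$ be a set of profiles such that $\mathbf c\cdot\mathbf D\ge0$ on $\mathcal S$ only for $\mathbf c=0$. For all large $n$ there is a reweighting criterion $\mathrm C$, independent of the model and with $\beta=0$, such that*

$$B_{\rm C}(\varphi)=O(n^{-d-1}),\qquad E(\mathrm C-\mathrm{CV})^2=O(n^{-1})$$

*for every model and every regular $\varphi$. It uses $O(n)$ fits with bounded weights. Apart from the leave-one-out fits, each fit has the value of $\omega$, and asymptotically the value of $m_2$, of one of finitely many profiles in $\mathcal S$.*

**Proof.** By the supporting hyperplane theorem, the origin is interior to the convex hull of $\mathbf D(\mathcal S)$. It is therefore interior to the convex hull of finitely many vectors $\mathbf D(\omega_k,W_k)$.

For each $k$, form a weight vector with first entry $\omega_k$. Fill the other entries with the values of $W_k$, in proportions tending to their probabilities, and rescale them to have sum $n-\omega_k$. With $i=1$, the resulting vector $\mathbf D_{k,n}$ tends to $\mathbf D(\omega_k,W_k)$. For large $n$, the convex hull of the $\mathbf D_{k,n}$ thus contains a fixed ball about the origin. Let $\mathrm C_k$ be the sum of the $n$ losses obtained by shifting this weight vector and $i$ cyclically.

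For CV, the corresponding vector $\mathbf D_{0,n}$ is $O(n^{-1})$. Put $\tau=L/n$ with $L$ a sufficiently large constant. There are then probabilities $\pi_{k,n}$ with

$$(1-\tau)\mathbf D_{0,n}+\tau\sum_k\pi_{k,n}\mathbf D_{k,n}=0.$$

Set $\mathrm C=(1-\tau)\mathrm{CV}+\tau\sum_k\pi_{k,n}\mathrm C_k$. Then $E_\pi D_\lambda$ is zero for $\deg\lambda\le d$ and $O(n^{-1})$ for every other fixed $\lambda$. Formula (8) with $N=2d+4$ gives the bias.

Finally, (5) shows that each loss used differs from $G_0+G_1[X_i]=\ell(y_i,\theta_0)$ by $O(n^{-1/2})$ in $L^2$. Hence $\|\mathrm C_k-\mathrm{CV}\|_2=O(n^{1/2})$, which proves the second assertion. □

### 3.3. Threshold for the weight of the validated observation

We first restrict $\omega$, the quantity that CCV adjusts.

**Theorem 1.** (i) *Let the model be nondegenerate. Put $d=2$ if $0<\Omega<6$, and $d=4$ if $6\le\Omega<10+6\sqrt2$. There are a finite set $\Phi$ of regular distributions and constants $c,n_0>0$ such that, for all large $n$, every reweighting criterion with $\omega\le\Omega$ and $n_{\rm eff}\ge n_0$ satisfies*

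$$\max_{\varphi\in\Phi}|B_{\rm C}(\varphi)|\ge cn^{-d}.$$

(ii) *If $\Omega>6$, there is a sequence of reweighting criteria, independent of the model, with $\omega\le\Omega$ and bounded weights, whose bias is $O(n^{-4})$ for every regular $\varphi$.*

**Proof.** (i) Use the following polynomials in a variable $v$.

| $d$ | $\Omega_*$ | $Q_0$ | $Q_1$ | $\tilde F$ |
|---|---|---|---|---|
| 2 | $6$ | $6v-1$ | $6v-5$ | $1+12v-12v^2$ |
| 4 | $10+6\sqrt2$ | $28v^2-20v+1$ | $28v^2-36v+9$ | $1+40v-152v^2+224v^3-112v^4$ |

In both rows, $Q_0$ and $Q_1$ have no common zero, and

$$\tilde F-2v\tilde F'=Q_0^2,\qquad 2\tilde F'=Q_1^2-Q_0^2,\qquad Q_0(1/\Omega_*)=0.$$

Put $v=m/\Omega_*$ and $F(m)=\tilde F(v)-\varepsilon(m+1)$. Then $S_F(1)=0$ and

$$\mathcal HF=\Big(1-\frac\omega{\Omega_*}\Big)Q_0^2+\frac\omega{\Omega_*}Q_1^2+\varepsilon(z-2\omega).$$

Let $\delta=1-\Omega/\Omega_*>0$. For $\omega\le\Omega$, the first two terms together are at least

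$$\frac\delta2Q_0^2+\frac{\delta\omega}{2\Omega_*}(Q_0^2+Q_1^2).$$

The sum $Q_0^2+Q_1^2$ is bounded away from zero. For small $\varepsilon>0$, we therefore have $\mathcal HF\ge\delta Q_0^2/2+\varepsilon(z+\omega)$. Since $Q_0^2$ has degree $d$ in $z$, this is at least $\eta(z+\omega+z^d)$ for some $\eta>0$. Lemma 3 applies.

(ii) We apply Lemma 4 with $d=3$ to all profiles with $\omega\le\Omega$. Order the coordinates as $(D_2,D_3,D_{22},D_4,D_{32},D_{222})$, and suppose that $\mathbf c\cdot\mathbf D\ge0$ on these profiles. By (7), $\mathbf c$ has a nonnegative inner product with each of the following three vectors.

First, take $\omega=6$, and let $W$ be $5$ with probability $1/5$ and zero otherwise. Then $\mathbf D$ equals

$$\mathbf v_1=(8,\,60,\,48,\,492,\,344,\,280).$$

Second, take $\omega=0$. Let a variable equal $7/4$ with probability $\varepsilon$ and $1$ otherwise, and divide it by its mean to obtain $W$. As $\varepsilon\to0$, the ratios $(m_3-1)/z$ and $(m_4-1)/z$ tend to $15/4$ and $153/16$. Hence $8\mathbf D/z$ tends to

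$$\mathbf v_2=-(8,\,60,\,48,\,459/2,\,152,\,120).$$

Third, take $\omega=0$ and a positive two-valued variable $\xi$ with mean 1. Let $W=x/\varepsilon$ with probability $\varepsilon\Pr(\xi=x)/x$ for each value $x$ of $\xi$, and let $W=0$ otherwise. With $s_k=E\xi^k$, the vector $32\varepsilon^3\mathbf D$ tends to

$$\mathbf v_3=-(0,\,0,\,0,\,96s_3,\,128s_2,\,160).$$

The pair $(s_2,s_3)$ ranges over the open set $\{s_2>1,\ s_3>s_2^2\}$. At its point $(3/2,175/64)$ we have $\mathbf v_1+\mathbf v_2+\mathbf v_3=0$, so all three inner products vanish there. The affine function $\mathbf c\cdot\mathbf v_3$ is thus nonnegative on an open set and zero at one of its points. It follows that $c_4=c_{32}=c_{222}=0$.

Now let $W$ be $m$ with probability $1/m$ and zero otherwise. As a function of $(\omega,m)$, the quantity $\mathbf c\cdot\mathbf D$ attains its minimum, zero, at $(6,5)$. This point is interior because $\Omega>6$. The value and the two partial derivatives show that $(c_2,c_3,c_{22})$ is orthogonal to

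$$(8,60,48),\qquad(2,36,20),\qquad(-1,-20,-6).$$

These vectors have determinant $800$, so $\mathbf c=0$. □

Since CCV has $\omega\to0$, it attains the optimal order for every $\Omega\in(0,6)$. On crossing $\Omega=6$, the optimal order passes directly from $n^{-2}$ to $n^{-4}$.

Expected losses are uniformly bounded, so the restrictions in part (i) need only hold outside a set of $\pi$-probability $o(n^{-d-1})$. In a bootstrap sample, $n_{\rm eff}<n_0$ forces some observation to appear more than $n/n_0$ times. This has probability smaller than any power of $n^{-1}$. The $n^{-2}$ lower bound therefore also covers the leave-one-out bootstrap and its $.632$ mixture with the training loss [3].

### 3.4. Thresholds for the effective sample size

We now leave $\omega$ unrestricted. Let $P$ be the monic multiple of the Jacobi polynomial $P_d^{(-3/4,-3/4)}$. It has the parity of $d$, has $d$ simple zeros in $(-1,1)$, and satisfies

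$$sP''-\tfrac12xP'+\nu P=0,\qquad s=1-x^2,\quad \nu=d(d-\tfrac12)\tag{11}$$

(see [10, Sections 3.3 and 4.2]). Let $x_d$ be its largest zero, and put $\gamma_d=1-x_d^2$. The sequence $\gamma_d$ is strictly decreasing, with the following initial values.

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\gamma_d$ | $1$ | $1/3$ | $1/7$ | $\approx0.0781$ | $\approx0.0491$ |

By [10, Section 8.1], $d^2\gamma_d$ tends to the square of the first positive zero of the Bessel function $J_{-3/4}$. This limit is about $1.12$.

Fix $d\ge2$, put $K=1/\gamma_d$, and substitute $m=K(1-x^2)$. Then $x=x_d$ corresponds to $m=1$, and $x=0$ to $m=K$. Define a polynomial of degree at most $d$ by

$$F_*(m)=P(x)^2+sP'(x)^2/\nu.$$

This is Sonin's auxiliary function for (11); see [10, Section 7.31]. Its derivative in $x$ is $-xP'(x)^2/\nu$. Consequently,

$$F_*'(m)=\frac{P'(x)^2}{2K\nu},\qquad S_{F_*}(m)=P(x)^2.\tag{12}$$

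Both terms of (9) are thus nonnegative on $[1,K]$ for $F=F_*$. The next lemma will show that this interval cannot be enlarged.

Let $\mathcal T$ be the set of zeros of $PP'$ in $[0,x_d)$. It has $d-1$ elements, including 0. For $t\in\mathcal T$, put

$$\mathcal N_t(F)=\begin{cases}S_F(K(1-t^2)),&P(t)=0,\\ F'(K(1-t^2)),&P'(t)=0.\end{cases}$$

**Lemma 5.** *There are constants $\rho_t>0$ such that every polynomial $F$ of degree at most $d$ with $S_F(1)=0$ satisfies*

$$S_F'(1)+\sum_{t\in\mathcal T}\rho_t\,\mathcal N_t(F)=0.\tag{13}$$

*If in addition all $\mathcal N_t(F)$ vanish, then $F$ is a multiple of $F_*$.*

**Proof.** The even polynomials $g(x)=2KF'(m)$ and $h(x)=S_F(m)$ satisfy

$$h'=xg-sg'.\tag{14}$$

Consider the rational function

$$\Gamma=\frac{\nu g}{P'^2}+\frac h{P^2}-\frac{h'}{PP'}.$$

Let $b$ be the coefficient of $x^{2d}$ in $h$. By (14), the coefficient of $x^{2d-2}$ in $g$ is $2db/(2d-1)$. The three fractions therefore tend to $b$, $b$ and $2b$ at infinity. Thus $\Gamma$ vanishes at infinity and equals the sum of its principal parts.

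Equation (11) gives $P''/P'=x/(2s)$ at a zero of $P$. Its derivative gives $P'''/P''=5x/(2s)$ at a zero of $P'$. Using these relations and (14) in the Laurent expansions, we find

$$\Gamma(x)=\sum_{t:\,P(t)P'(t)=0}\alpha_t\left\{\frac1{(x-t)^2}-\frac{e_t\,t}{2(1-t^2)(x-t)}\right\},\tag{15}$$

where

$$(\alpha_t,e_t)=\begin{cases}\big(h(t)/P'(t)^2,\ 1\big),&P(t)=0,\\ \big(\nu g(t)/P''(t)^2,\ 3\big),&P'(t)=0.\end{cases}$$

The terms with $t=\pm x_d$ vanish because $S_F(1)=0$. Every other $\alpha_t$ is a fixed positive multiple of $\mathcal N_{|t|}(F)$. For these $t$, the expression in braces is positive on $[x_d,1]$. This is clear for $t\le0$, and for $t>0$ it follows from

$$\frac{e_t\,t(x-t)}{2(1-t^2)}\le\frac{3t}{2(1+t)}<1.$$

On $(x_d,1)$, put $r=P'/P$ and $Y=s^{1/4}(\nu g/r-hr)$. Equation (11) reads $sr'=-sr^2+xr/2-\nu$. Together with (14), it gives

$$s^{3/4}Y'=(sr^2+\nu)\Big(\frac{\nu g}{r^2}+h\Big)+\frac\nu r(sg'-xg)-srh'=(sP'^2+\nu P^2)\,\Gamma.$$

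The boundary values are $Y(1-)=0$ and

$$Y(x_d+)=-\gamma_d^{1/4}h'(x_d)=2Kx_d\gamma_d^{1/4}S_F'(1).$$

Therefore

$$2Kx_d\gamma_d^{1/4}S_F'(1)+\int_{x_d}^1s^{-3/4}(sP'^2+\nu P^2)\,\Gamma\,dx=0.$$

Substituting (15) proves (13) with positive $\rho_t$.

If all $\mathcal N_t(F)$ vanish, then $\Gamma=0$, so $Y=0$ and $\nu gP^2=hP'^2$. Since $P$ and $P'$ are coprime and $\deg h\le2d$, the polynomial $h$ is a constant multiple of $P^2$. The map $F\mapsto S_F$ sends $m^j$ to $(1-2j)m^j$ and is injective. By (12), $F$ is a multiple of $F_*$. □

**Theorem 2.** *Let $d\ge2$ and $0<\gamma<1$.*

(i) *If $\gamma>\gamma_d$ and the model is nondegenerate, there are a finite set $\Phi$ of regular distributions and $c>0$ such that, for all large $n$, every reweighting criterion with $n_{\rm eff}\ge\gamma n$ satisfies*

$$\max_{\varphi\in\Phi}|B_{\rm C}(\varphi)|\ge cn^{-d}.$$

(ii) *If $\gamma<\gamma_d$, there is a sequence of reweighting criteria, independent of the model, using $O(n)$ fits with $n_{\rm eff}\ge\gamma n$, whose bias is $O(n^{-d-1})$ for every regular $\varphi$.*

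**Proof.** (i) Here $1/\gamma<K$. On the $(d+1)$-dimensional space of polynomials of degree at most $d$, consider the $d$ linear functionals

$$S_F(1),\qquad S_F'(1),\qquad \mathcal N_t(F)\quad(t\in\mathcal T\setminus\{0\}).$$

If they all vanish, (13) gives $\mathcal N_0(F)=0$, so $F$ is a multiple of $F_*$. Their common kernel has dimension at most one, and they are therefore independent. Choose $F_1$ at which the first functional is 0 and all the others are 1.

By (12), the polynomials $F_*'$ and $S_{F_*}/(m-1)$ are nonnegative on $[1,1/\gamma]$. At their respective zeros in this interval, $F_1'$ and $S_{F_1}/(m-1)$ are positive. For $F=F_*+\varepsilon F_1$ with small $\varepsilon>0$, compactness shows that $F'$ and $S_F/(m-1)$ are positive throughout the interval.

Since $z$ is bounded, (9) gives $\mathcal HF\ge\eta(z+\omega+z^d)$ for some $\eta>0$. Lemma 3 now applies, because $\gamma n\ge n_0$ for large $n$.

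(ii) We verify the hypothesis of Lemma 4 for the set $\mathcal S$ of profiles with $m_2<1/\gamma$. Suppose that $\mathbf c\cdot\mathbf D\ge0$ on $\mathcal S$. Then $\mathbf c\cdot\mathbf D=\mathcal HF$, where

$$F=\sum_{\deg\lambda\le d}c_\lambda(m_\lambda+|\lambda|-1).$$

We first show that $F$ depends only on $m_2$. For any polynomial $Q$, the definition of $\mathcal H$ gives

$$E[W\,\mathcal HQ(W;m)]=Q(m).\tag{16}$$

Since $\omega$ is unrestricted, it follows that $F\ge0$ on $\mathcal S$. Suppose that $m_J$, with $J\ge3$, is the variable of highest index in $F$. Let $Q(m_2,\dots,m_{J-1})m_J^k$ be the leading term in that variable, so that $k\ge1$ and $Q\ne0$.

Given a profile in $\mathcal S$, replace $W$ by the value $L$ with probability $L^{1/2-J}$, and renormalize the mean. As $L\to\infty$, the moments $m_2,\dots,m_{J-1}$ tend to their original values, while $m_J\to\infty$. The new profile belongs to $\mathcal S$ for large $L$. Dividing $F\ge0$ and $\mathcal HF\ge0$ by $m_J^k$ and taking limits gives

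$$Q\ge0,\qquad \mathcal HQ-kJQ\ge0\qquad\text{on }\mathcal S.$$

By (16), the second inequality implies $(1-kJ)Q\ge0$. Thus $Q=0$ on $\mathcal S$. But the vectors $(m_2,\dots,m_{J-1})$ arising from $\mathcal S$ contain an open set: vary the probabilities on $J$ fixed points close to 1 and on both sides of it, and use the Vandermonde determinant. This contradicts $Q\ne0$.

Hence $F=F(m)$ has degree at most $d$, and $S_F(1)=0$. Taking $\omega=0$ and $\omega\to\infty$ in (9) shows that

$$S_F\ge0,\qquad F'\ge0\qquad\text{on }[1,1/\gamma).$$

This interval contains $K$ in its interior. Every term in (13) is therefore nonnegative, so all of them vanish and $F$ is a multiple of $F_*$.

The odd polynomial $PP'$ has a simple zero at $x=0$. By (12), $F_*'S_{F_*}$ has a simple zero at $m=K$ and changes sign there. Since $F'S_F\ge0$ on both sides of $K$, the multiple must be zero. Thus $\mathbf c=0$, and Lemma 4 completes the proof. □

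For a nondegenerate model and $\gamma_d<\gamma<\gamma_{d-1}$, the optimal order is therefore exactly $n^{-d}$. It is attained by CCV when $d=2$, and by part (ii) with $d-1$ in place of $d$ otherwise. The theorems do not determine the exact order at $\gamma=\gamma_d$, at $\Omega=6$, or for $\Omega\ge10+6\sqrt2$.

## 4. An explicit criterion

Lemma 4 does not give its coefficients in closed form. The following criterion crosses both thresholds and needs only twenty more fits than CCV.

Let $n\ge30$ be a multiple of 10, and split the sample into ten equal folds, numbered cyclically. Let $\mathrm T$ be the total loss when each fold is evaluated at the fit to that fold alone. Let $\mathrm V$ be the total loss when each fold is evaluated at the fit that omits it and counts the next fold twice. Define

$$\mathrm C^\dagger=\Big(1-\frac{76}{3n}\Big)\mathrm{CV}(c_n)+\frac1{3n}\mathrm T+\frac{25}n\mathrm V,$$

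where

$$c_n=n-n\sqrt{\frac{n-1}{n+1-\delta_n}},\qquad \delta_n=\frac4{3n-76}.$$

The three coefficients are positive and sum to one. Moreover, $0<c_n<1$ and $c_n=1-7/(6n)+O(n^{-2})$.

**Theorem 3.** *For every regular $\varphi$, the bias of $\mathrm C^\dagger$ is $O(n^{-3})$.*

**Proof.** The values of $(\omega,m_2,m_3)$ are $(10,10,100)$ for $\mathrm T$ and $(0,6/5,8/5)$ for $\mathrm V$. For $\mathrm{CV}(c)$, direct substitution gives $D_2=n+1-n^2(n-1)/(n-c)^2$. From (7) we obtain the following values.

| | $D_2$ | $D_3$ | $D_{22}$ |
|---|---|---|---|
| $\mathrm{CV}(c_n)$ | $\delta_n$ | $-4/n+O(n^{-2})$ | $-4/(3n)+O(n^{-2})$ |
| $\mathrm T$ | $11$ | $102$ | $103$ |
| $\mathrm V$ | $-1/5$ | $-6/5$ | $-33/25$ |

Thus $E_\pi D_2=0$, while $E_\pi D_3$ and $E_\pi D_{22}$ are $O(n^{-2})$. Every other $E_\pi D_\lambda$ is $O(n^{-1})$ and has $\deg\lambda\ge3$. Formula (8) with $N=8$ gives the result. □

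Both necessary conditions are met through $\mathrm T$, whose fits have $n_{\rm eff}=n/10$ and $\omega=10$. The result concerns the asymptotic order of the bias, and we make no claim that $\mathrm C^\dagger$ improves on CCV at a given sample size.
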